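\documentclass{article}

\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\PROOF}{\noindent\textit{Proof: }}
\newcommand{\fnsm}{f_{\text{NSM}}}
\newcommand{\fnn}{f_{\text{NN}}}
\newcommand{\fmid}{f_{\text{mid}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{One Cancellation Shows That NSM Converges \\ to the Nearest Neighbor Regressor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Maddalena and Jones states that the Nonlinear Set Membership (NSM) regressor tends in $\mathcal{L}^2$ to the nearest neighbor regressor as its Lipschitz estimate grows. Their proof follows the cells of two weighted Voronoi diagrams. We give a proof of a few lines that uses no diagrams: the distance to the nearest sample cancels from the NSM formula, and what remains is bounded and eventually constant at each point. The argument identifies the limit for every norm and every dataset. It also shows that the negligibility of ties, which the original work takes for granted, cannot be omitted for the $\ell_1$ and $\ell_\infty$ norms. Non-uniformity and univariate monotonicity are then derived, and closed-form examples are given.
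\end{abstract}

\section{Introduction}

Many data-driven control schemes rely on a model built directly from samples of an unknown function. When that function is Lipschitz continuous, the samples confine it between two envelopes, given by the extension formulas of McShane \cite{mcshane} and Whitney \cite{whitney}. The Nonlinear Set Membership (NSM) method \cite{milanese} predicts with the average of these envelopes. The same construction is known as Lipschitz interpolation \cite{beliakov2006} and as kinky inference \cite{calliess}. Its behavior for a growing number of noisy samples is studied in \cite{huang}, and a locally averaged variant is analyzed in \cite{hong}.

Such models have long been associated with nearest neighbor rules. For binary labels, von Luxburg and Bousquet \cite{luxburg} showed that the nearest neighbor classifier is the sign of a Lipschitz extension of the data. For real labels, Maddalena and Jones \cite[Theorem~1]{mj} fixed the dataset, let the Lipschitz estimate grow, and obtained the nearest neighbor regressor as the $\mathcal{L}^2$ limit. More recently, Beliakov \cite{beliakov2026} noted that the interpolant preserves the range of the data and is nearly piecewise constant for very large constants, without proving a limit theorem.

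The proof in \cite{mj} is the only one we know of. It intersects two additively weighted Voronoi diagrams, bounds the regressor on each resulting cell, and tracks the cells as the estimate varies. This prompts a question: \textit{can the limit be read directly from the formula that defines the regressor?}

Contributions: We show that it can. The two envelopes diverge in opposite directions at the same speed, and removing this common term gives both a uniform bound and the pointwise limit. The theorem of \cite{mj} follows in every dimension and for every norm, under the premise made there that ties between nearest neighbors have measure zero. We prove this premise for all datasets when the norm is $\ell_p$ with $1<p<\infty$, and for almost all datasets when the norm is arbitrary. For $\ell_1$ and $\ell_\infty$ there are datasets on which both the premise and the conclusion fail, and our argument gives the correct limit for those as well. No result of \cite{mj} is used.

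\section{Preliminaries}

\textit{Notation}: The domain $X \subset \mathbb{R}^{n_x}$ is compact, $\|\cdot\|$ is an arbitrary norm on $\mathbb{R}^{n_x}$, and $[N] \coloneqq \{1,\dots,N\}$. For a function $h$ on $X$ we write $\|h\|_2 \coloneqq (\int_X h(x)^2dx)^{1/2}$. A set is \textit{null} if its Lebesgue measure is zero. We use Fubini's theorem and the bounded convergence theorem, the latter in this form: a uniformly bounded sequence of measurable functions on $X$ that converges pointwise also converges in $\|\cdot\|_2$, to the same limit.
\bigbreak

\noindent\textit{The dataset:} We fix samples $x_1,\dots,x_N \in X$ with labels $y_n = f(x_n)$, where $f: X \to \mathbb{R}$ has smallest Lipschitz constant $L^\star$. The smallest and largest labels are $y_{\min}$ and $y_{\max}$.
\bigbreak

\noindent\textit{The nearest neighbor regressor:} For $x \in X$, let
\begin{equation}
d(x) \coloneqq \min_{n \in [N]} \|x-x_n\|, \qquad \mathcal{N}(x) \coloneqq \{n \in [N] \,|\, \|x-x_n\| = d(x)\}.
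\end{equation}
The k-NN regressor with $k=1$ is $\fnn(x) \coloneqq y_n$, where $n \in \mathcal{N}(x)$ is picked by any measurable rule. The rule matters only on the \textit{tie set} $\mathtt{T}$, which consists of the points of $X$ having two nearest samples with different labels.

\begin{assumption}
\label{assu.ties}
The tie set $\mathtt{T}$ is null.
\end{assumption}

This adds nothing to the setting of \cite{mj}, where it is asserted without proof, after Assumption~2, that the selection rule acts only on a set of measure zero.\footnote{Statement and equation numbers of \cite{mj} refer to its arXiv version.} Propositions~\ref{prop.convex} and~\ref{prop.generic} below give conditions under which it holds.
\bigbreak

\noindent\textit{The NSM regressor:} For a Lipschitz estimate $L \geq L^\star$, the model is the continuous function
\begin{equation}
\label{eq.nsm}
\fnsm(x) \coloneqq \frac12 \min_{n \in [N]} \big(y_n + L\|x-x_n\|\big) + \frac12 \max_{n \in [N]} \big(y_n - L\|x-x_n\|\big).
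\end{equation}
Limits are taken along any sequence of estimates that tends to infinity. The increasing sequence of estimates in \cite{mj} must also be understood as unbounded (see Section~\ref{sec.example}).

\section{Theoretical results}

\subsection{Main findings}

We first name the function that will turn out to be the limit.

\begin{definition}
The midrange of the nearest labels is
\begin{equation}
\fmid(x) \coloneqq \frac12 \min_{n \in \mathcal{N}(x)} y_n + \frac12 \max_{n \in \mathcal{N}(x)} y_n.
\end{equation}
\end{definition}

Outside $\mathtt{T}$ all nearest labels agree, so $\fmid = \fnn$ there. The next proposition serves only to verify Assumption~\ref{assu.ties} for the usual norms. It is a classical property of bisectors (see \cite{horvath}, and \cite{zajicek} for far more general results), and we include a proof for completeness.

\begin{proposition}
\label{prop.convex}
If $\|\cdot\|^p$ is a strictly convex function for some $p>1$, then Assumption~\ref{assu.ties} holds for every dataset. This covers the $\ell_p$ norms with $1<p<\infty$, and every norm when $n_x=1$.
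\end{proposition}

\PROOF
The set $\mathtt{T}$ is covered by finitely many closed sets $\{x \,|\, \|x-a\| = \|x-b\|\}$ with $a \neq b$. On a line $x = z + t(b-a)$ this equation reads $h(t) - h(t-1) = 0$, where $h(t) \coloneqq \|z-a+t(b-a)\|^p$. Since $h$ is strictly convex, $h(t)-h(t-1)$ is strictly increasing. Each line parallel to $b-a$ thus contains at most one solution, and the set is null by Fubini's theorem. \QEDB
\bigbreak

We now come to the main result, whose second assertion is \cite[Theorem~1]{mj}.

\begin{theorem}
\label{th.main}
For every norm and every dataset, $\|\fnsm - \fmid\|_2 \to 0$ as $L \to \infty$. In particular, under Assumption~\ref{assu.ties}, $\|\fnsm - \fnn\|_2 \to 0$ for every selection rule.
\end{theorem}

\PROOF
Fix $x \in X$ and let $g_n \coloneqq \|x-x_n\| - d(x)$, which is zero for $n \in \mathcal{N}(x)$ and positive otherwise. Subtracting $Ld(x)$ from the minimum in \eqref{eq.nsm} and adding it to the maximum gives
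\begin{equation}
\label{eq.key}
\fnsm(x) = \frac12 \min_{n \in [N]} (y_n + Lg_n) + \frac12 \max_{n \in [N]} (y_n - Lg_n).
\end{equation}
Every term of the minimum is at least $y_{\min}$ and some term is a label, so the minimum lies in $[y_{\min},y_{\max}]$. By symmetry so does the maximum, and hence so does $\fnsm(x)$.

As $L \to \infty$, the terms with $n \in \mathcal{N}(x)$ stay equal to $y_n$, while the others tend to $+\infty$ in the minimum and to $-\infty$ in the maximum. Thus $\fnsm(x) = \fmid(x)$ for all large $L$, and bounded convergence gives the first assertion. The second follows because $\fmid = \fnn$ outside $\mathtt{T}$. \QEDB
\bigbreak

The non-uniformity stated in \cite[Theorem~2]{mj} follows from continuity alone.

\begin{theorem}
\label{th.nonuniform}
If $X$ is connected and the labels are not all equal, then $\fnsm$ does not converge uniformly to $\fnn$.
\end{theorem}

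\PROOF
The range of $\fnn$ is the set of labels, which is finite and has at least two elements. As $X$ is connected, $\fnn$ is discontinuous, so it is not a uniform limit of continuous functions. \QEDB
\bigbreak

Some condition on $X$ is needed here: if $X = \{x_1,\dots,x_N\}$, the two regressors coincide for every $L \geq L^\star$.

\subsection{Additional analysis}

The results below are complements, and the proof of Theorem~\ref{th.main} does not depend on them. The first concerns norms such as $\ell_1$ and $\ell_\infty$. It shows that ties are negligible with probability one whenever the sample locations have a joint density.

\begin{proposition}
\label{prop.generic}
For any norm, Assumption~\ref{assu.ties} holds for almost every $(x_1,\dots,x_N) \in X^N$.
\end{proposition}

\PROOF
For fixed $x$ and $a$, the points $b$ with $\|x-b\| = \|x-a\|$ form a sphere of the norm. This sphere is null, because the volume of a ball is continuous in its radius. By Fubini's theorem the closed set of all such triples $(x,a,b)$ is null, and therefore $\{x \,|\, \|x-a\| = \|x-b\|\}$ is null for almost every $(a,b)$. Apply this to the finitely many pairs $(x_n,x_m)$ with $n \neq m$. \QEDB
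\bigbreak

Identity \eqref{eq.key} also yields the univariate monotonicity of \cite[Theorem~3]{mj}. As in that work, the starting point is that only the samples adjacent to $x$ matter.

\begin{theorem}
\label{th.monotone}
If $X \subset \mathbb{R}$, then $|\fnsm(x) - \fnn(x)|$ is non-increasing in $L \geq L^\star$ for every $x \in X$. Consequently, $\|\fnsm - \fnn\|_2$ tends to zero monotonically.
\end{theorem}

\PROOF
If $x_i$ lies in the closed interval between $x$ and $x_j$, then $L(g_j-g_i) = L\|x_j-x_i\| \geq |y_j-y_i|$. Index $i$ therefore makes index $j$ redundant in both the minimum and the maximum of \eqref{eq.key}. This leaves the selected nearest sample $x_n$ and at most one other, the closest sample $x_m$ on the opposite side of $x$. Neither depends on $L$. If only $x_n$ is left, the error is zero. Otherwise, with $c \coloneqq y_m-y_n$,
\begin{equation}
\label{eq.univariate}
|\fnsm(x) - \fnn(x)| = \tfrac12 \big|\min(0,c+Lg_m) + \max(0,c-Lg_m)\big| = \tfrac12 \max(0,|c|-Lg_m),
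\end{equation}
which is non-increasing in $L$. The norm tends to zero by Proposition~\ref{prop.convex} and Theorem~\ref{th.main}. \QEDB

\section{Discussion}

Both our proof and that of \cite{mj} bound the regressor independently of $L$ and use the fact that it agrees with the nearest label away from ties. In \cite{mj} these facts come from the weighted Voronoi representation of \cite{milanese}, a refinement into two families of cells, two propositions about those cells, and a nesting argument. Here both are read from \eqref{eq.key}. After the cancellation, the mechanism is the familiar one of exact penalties: in a minimization over a finite set, a large enough weight on $g_n \geq 0$ enforces $g_n=0$. The proof of Theorem~\ref{th.main} does not use the relation $y_n = f(x_n)$, so it holds for noisy labels too.

The argument also closes a gap. The last step in \cite{mj}, after equation (18), infers that the measure of the transition cells tends to zero from the fact that their union is strictly decreasing. This inference needs the intersection of the decreasing sets to be null, which is not shown there. The pointwise limit and Assumption~\ref{assu.ties} take the place of that step.

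Finally, no valid case of the original statement is lost. For any norm, dataset and selection rule, Theorem~\ref{th.main} and the triangle inequality give
\begin{equation}
\lim_{L \to \infty} \|\fnsm - \fnn\|_2 = \|\fmid - \fnn\|_2.
\end{equation}
Convergence to $\fnn$ therefore holds if and only if $\fnn = \fmid$ almost everywhere. This condition can fail, since bisectors of norms that are not strictly convex may have interior points, as is well known (see \cite{jahn} for the planar case). If ties are resolved by the midrange of the tied labels, convergence holds without exception.

\section{Numerical examples}
\label{sec.example}

First take $X=[0,1]$ with the usual distance, $f(x)=x$, and samples at $0$ and $1$. For $L \geq 1$, formula \eqref{eq.univariate} gives
\begin{equation}
|\fnsm(x) - \fnn(x)| = \tfrac12 \max\big(0,\,1-L|2x-1|\big), \qquad \|\fnsm - \fnn\|_2 = \frac{1}{\sqrt{12L}}.
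\end{equation}
The error is a triangle of height $1/2$ and base $1/L$. Its norm tends to zero only if $L \to \infty$, so an increasing but bounded sequence of estimates would not suffice.

Next take $X=[0,2]^2$ and $f(s,t)=s$. With the $\ell_\infty$ norm and samples $(0,0)$ and $(1,0)$, both distances equal $t$ on the square $[0,1]\times[1,2]$. With the $\ell_1$ norm and samples $(0,1)$ and $(1,0)$, both distances equal $s+t-1$ on the square $[1,2]^2$. In either case the labels are $0$ and $1$, so $\fnsm = 1/2$ on a square of unit area for every $L$, whereas $\fnn \in \{0,1\}$. Hence $\|\fnsm - \fnn\|_2 \geq 1/2$ for every $L$ and every selection rule. Assumption~\ref{assu.ties} thus cannot be omitted for these two norms.

\section{Conclusion}

The convergence of NSM to the nearest neighbor regressor follows from one cancellation and the bounded convergence theorem. For every norm and dataset, the limit is the midrange of the nearest labels. It agrees almost everywhere with the nearest neighbor regressor whenever ties are negligible, which is always the case for the $\ell_p$ norms with $1<p<\infty$ and is the case for almost every dataset under any norm.

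\end{document}
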